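# Exact oracle inequalities for kernel learning without data splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the sample on which regularized kernel estimators were trained can compare them as accurately as a fresh sample of the same size $n$. We consider $M\ge2$ estimators built from bounded kernels and from filters that are mixtures of resolvents. This includes Tikhonov regularization, its iterates and gradient descent, but not spectral cut-off. The distribution is only assumed to have bounded outputs. Let the regularization parameters be at least $n^{-a}$ with $a<1$, let $M$ and $1/\eta$ be at most polynomial in $n$, and let $n$ be large. With confidence $1-\eta$, the risk of a convex combination computed from leave-one-out predictions then exceeds the risk of each full-sample estimator $f_j$ by at most $C(1+\|f_j\|_{\mathcal H_j}^2)\log(M/\eta)/n$. The leading constant is one, and the order $(\log M)/n$ is optimal. Smaller parameters, down to $1/n$ times logarithmic factors, cost an extra factor $\log^2n$. We also show that setting data aside can be polynomially worse. On the unit ball of one kernel space our rule loses $O((\log n)/n)$, whereas every hold-out rule without refitting loses at least $cn^{-5/6}$.

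*Keywords:* supervised learning, parameter choice, oracle inequality, leave-one-out, aggregation

*2020 MSC:* 62G08, 68Q32, 65J20

## 1. Introduction

Regularization schemes from inverse problems give a large class of learning algorithms, see Bauer et al. [1]. Their parameter has to be chosen from the data. Caponnetto and Yao [2] do this with a separate validation set. The balancing principle of De Vito et al. [3] and Lu, Mathé and Pereverzev [4] was designed to keep all examples for training. The study [4] reports an advantage over data splitting in simulations, and it asks for an oracle type choice under low smoothness.

Blanchard et al. [5] subsequently obtained adaptive rates with a modified balancing principle. Further rules are analyzed by Celisse and Wahl [6], Nguyen and Mücke [7] and Wang et al. [8]. These results recover the order of an a priori error bound. They do not show that the risk is close to the smallest risk actually attained along the regularization path. Nor can results on orders explain an advantage over splitting, since halving the sample only changes a constant.

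Much more is known for fixed design and Gaussian noise. After the work of Kneip [9], it was shown by Bellec [10] and Bellec and Yang [11] that linear smoothers can be aggregated on their own training data, with leading constant one and a parametric remainder. The error is then measured at the design points. For random design, Lecué and Rigollet [12] attain the optimal remainder $(\log M)/n$ of Tsybakov [13], but for functions that are independent of the data used to combine them.

Leave-one-out validation is the natural way to dispense with this independence. It is consistent along gradient descent paths in high-dimensional linear models, see Patil et al. [14]. Bounds from algorithmic stability, as in Bousquet and Elisseeff [15], have errors of order $n^{-1/2}$ or larger. For a parametric remainder, the error in comparing two estimators must shrink with their distance. Stability of each estimator does not ensure this, see Bayle et al. [16].

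We prove such a comparison bound for kernel estimators in Theorem 4.5. It yields an exact oracle inequality, Theorem 5.1, for the out-of-sample risks of the estimators trained on the whole given sample. Kernels, schemes and parameters may all vary between the candidates. Kernels and outputs must be bounded, the filters admissible in the sense of Section 3, and the parameters larger than $1/n$ by logarithmic factors. We need no source condition, no bound on the effective dimension or on eigenfunctions, and no model for the noise. Theorem 5.5 then establishes a polynomial advantage over hold-out rules without refitting.

The main idea is to work with the *degree* of an estimator as a function of the examples, because a bound on the degree passes to differences. If each training example is resampled with probability $t$, then the leave-one-out error becomes an average of hold-out errors. For kernel estimators this average is almost a polynomial of low degree in $t$. Markov's inequality for polynomials carries the hold-out bounds back to $t=0$.

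## 2. Setup and notation

Let $z=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, $n\ge8$, be drawn independently from a distribution $\rho$ on $X\times[-1,1]$. The risk is $\mathcal E(f)=\int(y-f(x))^2d\rho$. With the regression function $f_\rho$ and the norm $\|\cdot\|_\rho$ of $L_2(X,\rho_X)$ we have $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

Every kernel $K$ is measurable, has a separable reproducing kernel Hilbert space $\mathcal H$, and is scaled so that $K(x,x)\le1$. Let $T=\int K_x\otimes K_x\,d\rho_X$. For $S\subset\{1,\dots,n\}$ put
$$T_S=\frac1n\sum_{i\in S}K_{x_i}\otimes K_{x_i},\qquad b_S=\frac1n\sum_{i\in S}y_iK_{x_i}.$$
For the full sample we write $T_x$ and $b_z$. A filter $g:[0,1]\to\mathbb R$ defines the estimator $f=f_z=g(T_x)b_z$. Its leave-one-out version is $f^{-i}=g(T_S)b_S$ with $S=\{1,\dots,n\}\setminus\{i\}$.

We are given $M$ such estimators $f_1,\dots,f_M$, with kernels $K_j$, spaces $\mathcal H_j$ and filters $g_j$ fixed in advance. The unknown quantities $\mathcal E(f_j)$ and $D_{jk}=\|f_j-f_k\|_\rho^2$ have the empirical counterparts
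$$\widehat{\mathcal E}_j=\frac1n\sum_{i=1}^n\big(y_i-f_j^{-i}(x_i)\big)^2,\qquad \widehat D_{jk}=\frac1n\sum_{i=1}^n\big(f_j^{-i}(x_i)-f_k^{-i}(x_i)\big)^2 .$$
For Tikhonov regularization no retraining is needed. Indeed $y_i-f^{-i}(x_i)=(y_i-f(x_i))/(1-H_{ii})$, where $H=\mathbb K(\mathbb K+n\lambda)^{-1}$ and $\mathbb K$ is the Gram matrix. The trace of $H$ is the empirical effective dimension used in [4].

Throughout, $z'$ is an independent copy of $z$. The sample $z^{(i)}$ has $z_i'$ in place of $z_i$, and $z^{-i}$ omits $z_i$. Moment norms of random variables are written $\|\cdot\|_{L^p}$. Unless stated otherwise, the constants $c,C$ depend at most on the number $\gamma$ introduced next.

## 3. General regularization scheme

For $0<\lambda\le1$ let
$$\Omega_\lambda=\{\zeta\in\mathbb C:\ |\sigma+\zeta|\ge(\sigma+\lambda)/6\ \text{ for all }\sigma\in[0,1]\}.$$

**Definition 3.1.** Let $\gamma\ge1$. A filter $g$ is *$\gamma$-admissible at level $\lambda$* if there is a complex measure $\nu$ on $\Omega_\lambda$, of total variation at most $\gamma$, such that
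$$g(\sigma)=\int\frac{\nu(d\zeta)}{\sigma+\zeta}\quad\text{and}\quad g(\sigma)\ge\frac1{\gamma(\sigma+\lambda)},\qquad 0\le\sigma\le1 .$$

For Tikhonov regularization we take $\nu=\delta_\lambda$. Other schemes are covered through contour integrals, a device used for analytic filters by Li et al. [17]. We describe them by their residuals $r(\sigma)=1-\sigma g(\sigma)$.

**Lemma 3.2.** *The following filters are admissible at level $\lambda$, with $\gamma$ independent of $\lambda$:*

1. *iterated Tikhonov regularization of fixed order $k$, with $r(\sigma)=(1+\sigma/\lambda)^{-k}$;*
2. *gradient flow, with $r(\sigma)=e^{-\sigma/\lambda}$;*
3. *gradient descent, with $r(\sigma)=(1-\sigma/2)^k$ and $\lambda=1/k$.*

*Proof.* Let $G=\{|w|<\lambda/2\}\cup\{|w|<2,\ |\arg w|<\pi/4\}$. The residue theorem gives
$$g(\sigma)=\frac1{2\pi i}\oint_{\partial G}\frac{r(w)}{w}\,\frac{dw}{\sigma-w}.$$
On the outer arc $|\sigma-w|\ge1$, and on the rest of $\partial G$ we have $|\sigma-w|\ge(\sigma+|w|)\sin(\pi/8)$. Hence $-\partial G\subset\Omega_\lambda$. In each case $|r|$ is bounded on both arcs, and $|r(w)|\le C\lambda/|w|$ on the two segments. For gradient descent this follows from $|1-w/2|^2\le1-|w|/5$ on the segments. Thus $\oint|r(w)/w|\,|dw|\le C$. Finally, $r(\sigma)\le(1+\sigma/(2\lambda))^{-1}$ gives $g(\sigma)\ge1/(\sigma+2\lambda)$. □

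Given $\eta\in(0,1)$ and a smallest level $\lambda_0\in(0,1]$, we set
$$p=2\log\frac{3M}\eta,\qquad q=p\log n,\qquad \Upsilon=\frac{n\lambda_0}{p\log^2n},\qquad L=\frac{\log n}{\log\Upsilon}. \tag{1}$$

**Assumption 3.3.** Each $g_j$ is $\gamma$-admissible at some level $\lambda_j\in[\lambda_0,1]$, and $\Upsilon\ge C_0$ for a sufficiently large absolute constant $C_0$.

Under this assumption $1\le L\le\log n$. If $\lambda_0=n^{-a}$ with $a<1$, and $p\le n^{(1-a)/2}$, then for large $n$ we have $\Upsilon\ge C_0$ and $L\le3/(1-a)$. In that case $L$ is bounded by a constant.

Even for fixed functions, the accuracy of validation depends on their size. We measure it by the observable *amplitude*
$$\widehat B_j=1+\|f_j\|_{\mathcal H_j}.$$
For Tikhonov regularization all results also hold with the smaller value $\widehat B_j=1+\sup_x|f_j(x)|$.

## 4. Error estimates

### 4.1. Probabilistic estimates

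We use two known inequalities. For independent centered real variables $\xi_i$ and $p\ge2$, Pinelis [18] gives
$$\Big\|\sum_i\xi_i\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}+Cp\,\big\|\max_i|\xi_i|\big\|_{L^p}. \tag{2}$$
Next, put $A=(T+\lambda)^{1/2}$ and $\Psi=\|A^{-1}(T-T_x)A^{-1}\|$. The vectors $A^{-1}K_{x_i}$ have norm at most $\lambda^{-1/2}$ and second moment operator at most $I$. The dimension-free inequality of Oliveira [19, Lemma 1] therefore yields
$$\mathbb P(\Psi\ge t)\le Cn^2\exp\big(-cn\lambda\min\{t,t^2\}\big),\qquad t>0. \tag{3}$$

We also need a variant of the moment inequalities of Boucheron et al. [20]. A short proof is in the appendix.

**Lemma 4.1.** *Let $F$ be a bounded real function of the sample. Put $V=\sum_i(F(z)-F(z^{(i)}))_+^2$ and $U=\max_i(F(z)-F(z^{(i)}))_+$. For every $p\ge2$,*
$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\sqrt V\|_{L^p}+Cp\,\|U\|_{L^p}.$$

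The next estimate is our main tool, and it does not involve kernels. Let $\phi(w;z^{-i})$ be a bounded function of a test example $w$ and of $n-1$ training examples. We say that it has *degree at most $\ell$* if it is a finite sum of bounded functions, each depending on $w$ and on at most $\ell$ training examples. We write $\bar\phi(w;\cdot)=\phi(w;\cdot)-\int\phi(w';\cdot)\,d\rho(w')$.

**Theorem 4.2.** *Let $p\ge2$ and $\ell\ge1$. Suppose that $\|(\phi-\phi^\circ)(z_1;z^{-1})\|_{L^p}\le\tau$ for some $\phi^\circ$ of degree at most $\ell$. Put*
$$\mathcal V=\Big\|\max_i\Big(\int\phi(w;z^{-i})^2d\rho(w)\Big)^{1/2}\Big\|_{L^p},\qquad \mathcal U=\big\|\max_i|\phi(z_i';z^{-i})|\big\|_{L^p}.$$
*Then, with an absolute constant $C$,*
$$\Big\|\frac1n\sum_{i=1}^n\bar\phi(z_i;z^{-i})\Big\|_{L^p}\le C\Big(\mathcal V\sqrt{\frac{\ell^2p}n}+\mathcal U\,\frac{\ell^2p}n+\tau\Big).$$

Apart from $\tau$, this is the bound for an independent test sample of size $n/\ell^2$. The proof combines the classical decoupling by a random subset with Markov's inequality in the resampling probability. A related use of that inequality appears in Eskenazis and Ivanisvili [21].

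*Proof.* For $t\in[0,1]$ let $I$ contain each index independently with probability $t$. Exchange $z_i$ and $z_i'$ for all $i\in I$, and call the resulting samples $u$ and $u'$. Then $u,u',I$ are independent, and $u,u'$ are distributed as $z$. Define
$$Z(t)=\sum_{i=1}^n\mathbb E\big[\bar\phi(z_i;u^{-i})\,\big|\,z\big].$$
The sum to be bounded is $Z(0)$.

Given $z$, the event $\{i\in I\}$ is independent of $u^{-i}$, and on this event $z_i=u_i'$. Therefore
$$tZ(t)=\mathbb E\Big[\sum_i\mathbf 1_{\{i\in I\}}\,\bar\phi(u_i';u^{-i})\,\Big|\,z\Big].$$
Given $u$, the terms of the inner sum are independent and centered, with variances at most $t\int\phi(w;u^{-i})^2d\rho(w)$. Jensen's inequality and (2) give
$$\|Z(t)\|_{L^p}\le C\big(\mathcal V\sqrt{np/t}+\mathcal Up/t\big),\qquad 0<t\le1. \tag{4}$$

Define $Z^\circ(t)$ in the same way from $\phi^\circ$. Each $(z_i,u^{-i})$ consists of $n$ independent examples, so $\|Z(t)-Z^\circ(t)\|_{L^p}\le2n\tau$ for all $t$. A term of $\phi^\circ$ that involves the indices in a set $J$ depends on $I$ only through $I\cap J$. The probabilities of the values of $I\cap J$ are polynomials in $t$ of degree $|J|$. Hence $Z^\circ$ is a polynomial of degree at most $\ell$ with coefficients in $L^p$.

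Markov's inequality states that $\max_{[0,1]}|Q'|\le2\ell^2\max_{[0,1]}|Q|$ for real polynomials of degree at most $\ell$. By duality it holds for polynomials with values in a Banach space. With $t_0=1/(4\ell^2)$ it follows that
$$\max_{[0,1]}\|Z^\circ\|_{L^p}\le\max_{[t_0,1]}\|Z^\circ\|_{L^p}+\tfrac12\max_{[0,1]}\|Z^\circ\|_{L^p}.$$
Thus $\|Z(0)\|_{L^p}\le2\max_{[t_0,1]}\|Z\|_{L^p}+6n\tau$, and (4) completes the proof. □

### 4.2. Error bounds

Consider one candidate and drop its index. In the complexification of $\mathcal H$ we have
$$f=\int h^\zeta\,\nu(d\zeta),\qquad h^\zeta=(T_x+\zeta)^{-1}b_z .$$
Always $\|h^\zeta\|_{\mathcal H}\le6/\lambda\le6n$, and the same holds on subsamples. The deterministic counterpart of the amplitude is
$$B=1+\sup_{\zeta\in\operatorname{supp}\nu}\ \sup_{x\in X}\|h^\zeta(x)\|_{L^q}.$$
The following two propositions are proved in the appendix.

**Proposition 4.3 (Influence of single examples).** *Let Assumption 3.3 hold.*

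1. *There is a random variable $\Gamma$ with $\|\Gamma\|_{L^q}\le CB$ such that, both for the family $\Delta_i=f-f^{-i}$ and for the family $\Delta_i=f_z-f_{z^{(i)}}$,*
$$\sup_{\|u\|_\rho\le1}\sum_{i=1}^n\langle u,\Delta_i\rangle_\rho^2\le\frac{\Gamma^2}n,\qquad \max_i\|\Delta_i\|_\rho\le\frac\Gamma{n\sqrt\lambda}. \tag{5}$$
*Moreover $\|f^{-i}(x_i')\|_{L^q}\le CB$.*
2. *With probability at least $1-e^{-q}$ we have $B\le C\widehat B$. If $f_\rho\in\mathcal H$, then $B\le C(1+\|f_\rho\|_{\mathcal H})$.*

**Proposition 4.4 (Approximate degree).** *Let Assumption 3.3 hold, and let $m=\lceil20L\rceil$. There is a real function $f^\circ(x;z^{-i})$ of degree at most $m$ with*
$$\|f^{-i}(x_i)-f^\circ(x_i;z^{-i})\|_{L^{2p}}\le Cn^{-3}.$$

We can now bound the error in comparing two candidates.

**Theorem 4.5.** *Let Assumption 3.3 hold, and put $\varepsilon_{jk}=CL\max\{B_j,B_k\}\sqrt{p/n}$ with a sufficiently large $C$. With confidence $1-\eta$, for all $j,k$ we have $B_j\le C\widehat B_j$ and*
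$$\big|(\widehat{\mathcal E}_j-\widehat{\mathcal E}_k)-(\mathcal E(f_j)-\mathcal E(f_k))\big|+\big|\widehat D_{jk}-D_{jk}\big|\le\varepsilon_{jk}\|f_j-f_k\|_\rho+\varepsilon_{jk}^2 . \tag{6}$$

*Proof.* Fix $j\ne k$. Write $d=f_j-f_k$, $v=\mathbb E\|d\|_\rho$, $B=\max\{B_j,B_k\}$, $\Gamma=\Gamma_j+\Gamma_k$ and $\omega=B\sqrt{p/n}$.

*Step 1: the distance is concentrated.* If $d_z\ne0$ and $u=d_z/\|d_z\|_\rho$, then
$$\|d_z\|_\rho-\|d_{z^{(i)}}\|_\rho\le\langle u,d_z-d_{z^{(i)}}\rangle_\rho .$$
By (5), Lemma 4.1 applies to $F=\|d\|_\rho$ with $V\le\Gamma^2/n$ and $U\le\Gamma/(n\sqrt{\lambda_0})$. Since $p\le n\lambda_0$, we obtain
$$\big\|\,\|d\|_\rho-v\,\big\|_{L^p}\le C\omega. \tag{7}$$
From (5) we also have $\max_i\|d-d^{-i}\|_\rho\le\Gamma/\sqrt n$.

*Step 2: the leave-one-out sums.* For $w=(x,y)$ let $\phi(w;z^{-i})=d^{-i}(x)s_i(w)$, where
$$s_i(w)=f_j^{-i}(x)+f_k^{-i}(x)-2y\qquad\text{or}\qquad s_i(w)=d^{-i}(x).$$
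The average of $\phi(z_i;z^{-i})$ is $\widehat{\mathcal E}_j-\widehat{\mathcal E}_k$ in the first case and $\widehat D_{jk}$ in the second. Both factors of $\phi$ are bounded by $Cn$. So Proposition 4.4 provides $\phi^\circ$ with $\ell=2m$ and $\tau\le C/n$.

At $w=z_i'$ both factors have $L^q$-norm at most $CB$. As $p\le q/2$, it follows that $\mathcal U\le Cn^{2/q}B^2\le CB^2$.

For a suitable $C'$ the variables $\chi_i=\rho\{w:|s_i(w)|>C'B\}\in[0,1]$ satisfy $\mathbb E\chi_i\le e^{-3q}=n^{-3p}$. Hence $\|\chi_i\|_{L^{p/2}}\le n^{-6}$. We have
$$\int\phi(w;z^{-i})^2d\rho(w)\le CB^2\|d^{-i}\|_\rho^2+Cn^4\chi_i ,$$
so Step 1 gives $\mathcal V\le CB(v+\omega)$. Theorem 4.2 now yields
$$\Big\|\frac1n\sum_i\bar\phi(z_i;z^{-i})\Big\|_{L^p}\le C(L\omega v+L^2\omega^2). \tag{8}$$

*Step 3: return to the full sample.* The centering terms in (8) are the averages of $\mathcal E(f_j^{-i})-\mathcal E(f_k^{-i})$ and of $\|d^{-i}\|_\rho^2$, respectively. For $f\in\{f_j,f_k\}$ and $\Delta_i=f-f^{-i}$,
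$$\mathcal E(f^{-i})-\mathcal E(f)=-2\langle f-f_\rho,\Delta_i\rangle_\rho+\|\Delta_i\|_\rho^2 .$$
The Cauchy–Schwarz inequality and (5) give
$$\Big|\frac1n\sum_i\mathcal E(f^{-i})-\mathcal E(f)\Big|\le\frac{2\Gamma\|f-f_\rho\|_\rho+\Gamma^2}n,\qquad \big|\|d^{-i}\|_\rho^2-\|d\|_\rho^2\big|\le\frac{2\Gamma\|d\|_\rho}{\sqrt n}+\frac{\Gamma^2}n .$$
By Minkowski's inequality, $\|f_j-f_\rho\|_\rho$ has $L^q$-norm at most $CB_j$.

*Step 4: union bound.* A variable exceeds $e$ times its $L^p$-norm with probability at most $e^{-p}$. For each pair we apply this to (7) and to both versions of (8). For each $j$ we apply it to $\Gamma_j$ and $\|f_j-f_\rho\|_\rho$, and we add the event in Proposition 4.3(2). There are at most $3M^2$ exceptional events, of total probability at most $\eta$. Outside them $v\le\|d\|_\rho+C\omega$, and (6) follows. □

## 5. Choice of the regularization parameter

### 5.1. Oracle inequalities

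Given penalties $\pi_j\ge0$, let $\hat\theta$ minimize
$$Q(\theta)=\sum_j\theta_j(\widehat{\mathcal E}_j+\pi_j)-\frac14\sum_{j,k}\theta_j\theta_k\widehat D_{jk} \tag{9}$$
over all probability vectors, and put $\hat f=\sum_j\hat\theta_jf_j$. This convex quadratic program weighs the errors of the candidates against their empirical distances. It is the $Q$-aggregation criterion studied in [10, 12], applied to leave-one-out predictions as in the stacking method of Breiman [22]. We also consider the plain leave-one-out choice $\hat\jmath\in\arg\min_j\widehat{\mathcal E}_j$.

**Theorem 5.1.** *Let $\rho$ be any distribution on $X\times[-1,1]$, and let Assumption 3.3 hold. There is a constant $C_1=C_1(\gamma)$ such that, with*
$$r_n=C_1L^2\,\frac{\log(3M/\eta)}n,$$
*the following statements hold with confidence $1-\eta$.*

1. *For the penalties $\pi_j=r_n\widehat B_j^2$,*
$$\mathcal E(\hat f)\le\min_j\big\{\mathcal E(f_j)+2r_n\widehat B_j^2\big\}.$$
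2. *Without penalties, and with $\bar B=\max_j\widehat B_j$,*
$$\mathcal E(\hat f)\le\min_j\mathcal E(f_j)+2r_n\bar B^2,\qquad \|f_{\hat\jmath}-f_\rho\|_\rho\le\min_j\|f_j-f_\rho\|_\rho+2\bar B\sqrt{r_n}.$$
*If $f_\rho$ belongs to every $\mathcal H_j$, then both bounds also hold with $\bar B=1+\max_j\|f_\rho\|_{\mathcal H_j}$.*

The rules in the second item contain no constant that has to be calibrated.

*Proof.* We work on the event of Theorem 4.5. The right side of (6) is at most $D_{jk}/5+e_j+e_k$, where $e_j=\frac94\varepsilon_{jj}^2$. We choose $C_1$ so large that $\frac52e_j\le r_n\widehat B_j^2$, and also $\frac52e_j\le r_n(1+\|f_\rho\|_{\mathcal H_j})^2$ when $f_\rho\in\mathcal H_j$.

For vectors $a,a_j$ in a Hilbert space and a probability vector $\theta$,
$$\Big\|\sum_j\theta_ja_j-a\Big\|^2=\sum_j\theta_j\|a_j-a\|^2-\frac12\sum_{j,l}\theta_j\theta_l\|a_j-a_l\|^2. \tag{10}$$
Let $F_j=n^{-1/2}(f_j^{-i}(x_i))_{i\le n}\in\mathbb R^n$. By (10), $Q(\theta)$ differs from $\frac12\|\sum_j\theta_jF_j\|^2$ by a linear function on the simplex. Write $\theta=\hat\theta$ and fix $k$. Minimality implies
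$$Q(\theta)+\frac12\Big\|\sum_j\theta_jF_j-F_k\Big\|^2\le\widehat{\mathcal E}_k+\pi_k .$$
By (10) again, this means
$$\sum_j\theta_j(\widehat{\mathcal E}_j-\widehat{\mathcal E}_k)-\frac12\theta^\top\widehat D\theta\le\pi_k-\sum_j\theta_j\pi_j-\frac12\sum_j\theta_j\widehat D_{jk}.$$
With true risks and distances in place of the empirical ones, the left side equals $\mathcal E(\hat f)-\mathcal E(f_k)$.

Put $S=\sum_j\theta_jD_{jk}$ and $\bar e=\sum_j\theta_je_j$, and note from (10) that $\theta^\top D\theta\le2S$. Replacing the three empirical terms by their true values costs at most
$$\Big(\frac S5+\bar e+e_k\Big)+\Big(\frac S5+\bar e\Big)+\frac12\Big(\frac S5+\bar e+e_k\Big)=\frac S2+\frac52\bar e+\frac32e_k .$$
The terms $S/2$ cancel, and hence
$$\mathcal E(\hat f)\le\mathcal E(f_k)+\pi_k+\frac32e_k+\sum_j\theta_j\Big(\frac52e_j-\pi_j\Big).$$
This proves both assertions about $\hat f$.

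Finally, let $a=\|f_{\hat\jmath}-f_\rho\|_\rho$, $b=\min_j\|f_j-f_\rho\|_\rho$ and $\varepsilon=\max_j\varepsilon_{jj}\le\bar B\sqrt{r_n}$. By (6) we have $a^2-b^2\le\varepsilon(a+b)+\varepsilon^2$, which implies $a\le b+2\varepsilon$. □

Since $M$ enters logarithmically, we can compete with a whole regularization path, and even with all admissible schemes at once.

**Corollary 5.2.** *Fix $a\in(0,1)$ and one kernel, and suppose that $f_\rho\in\mathcal H$. Let $f_z^\lambda$ be generated by a scheme from Lemma 3.2. Apply (9) without penalties to a minimal $n^{-2}$-net, in the uniform norm, of the filters with $n^{-a}\le\lambda\le1$. For $n\ge n_0$, with confidence $1-1/n$,*
$$\mathcal E(\hat f)\le\inf_{n^{-a}\le\lambda\le1}\mathcal E(f_z^\lambda)+C\,(1+\|f_\rho\|_{\mathcal H}^2)\,\frac{\log n}n .$$
*With $\log^3n$ in place of $\log n$, the net and the infimum may range over all $\gamma$-admissible filters at these levels. The constants $C$ and $n_0$ depend only on $a$ and on the scheme, respectively on $a$ and $\gamma$.*

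*Proof.* Changing a filter by $n^{-2}$ changes the estimator by at most $n^{-2}$ in $\mathcal H$, and its risk by at most $C/n$. For the continuous schemes $|\partial_\lambda g|\le C\lambda^{-2}$, so that $M\le Cn^4$. For gradient descent $M\le n$.

Any admissible filter is holomorphic and bounded by $12\gamma n$ on the disc of radius $(\sigma+n^{-a})/12$ about each $\sigma\in[0,1]$. The interval is covered by $O(\log n)$ discs of half this radius. On each of them it suffices to specify $O(\log n)$ rescaled Taylor coefficients to $O(\log n)$ digits. Hence $\log M\le C\log^3n$.

In all cases $L\le3/(1-a)$ for large $n$, and Theorem 5.1(2) applies. □

**Remark 5.3.** Consider the setting of [4, Cor. 5.1], with an admissible scheme of the qualification required there. The best approximation $f^\dagger\in\mathcal H$ of $f_\rho$ satisfies $\mathcal E(f)-\mathcal E(f^\dagger)=\|f-f^\dagger\|_\rho^2$ for all $f\in\mathcal H$. Fix $\eta$ and take a geometric grid with $\lambda_0=(\log^4n)/n$. By [4, Thm. 4.9], the amplitude is bounded in probability at the grid point next to the a priori parameter. The remainder in Theorem 5.1(1) is then negligible against the squared rate $n^{-2r/(2r+\beta)}$ for all $r\ge1/2$ and $0<\beta\le1$. This includes the low smoothness range left open in [4].

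### 5.2. Lower bounds and comparison with data splitting

The order $(\log M)/n$ cannot be improved. The argument is the usual one from aggregation theory [13].

**Proposition 5.4.** *Let $64\le\log M\le n$. There are $M$ Tikhonov estimators, with $\lambda=n^{-1/2}$ and $\widehat B_j\le2$, such that every learning algorithm $\tilde f$ satisfies, for some $\rho$,*
$$\mathbb E\mathcal E(\tilde f)-\min_j\mathbb E\mathcal E(f_j)\ge\frac{\log M}{32n}.$$

*Proof.* Let $x$ be uniform on $\{-1,1\}^M$, with coordinates $x^j$, and let $K_j(x,\tilde x)=x^j\tilde x^j$. Under $\rho_j$ let $y=\pm1$ have conditional mean $\alpha x^j$, where $\alpha^2=(\log M)/(4n)$. Then $f_j$ has expected excess risk at most $\alpha^2\lambda^2+1/n\le2/n$.

The law of the sample has Kullback–Leibler divergence at most $n\alpha^2$ from the law with $\alpha=0$. By Fano's inequality, any guess of $j$ fails with average probability at least $1/2$. The targets are $\sqrt2\alpha$ apart, so for some $j$ the expected excess risk of $\tilde f$ is at least $\alpha^2/4$. □

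We turn to the cost of setting data aside. A *hold-out rule* fixes a number $k\in\{1,\dots,n-1\}$ and computes the Tikhonov estimators for all $\lambda>0$ from $n-k$ examples. It returns a mixture of these estimators. The mixing probability measure may be any randomized function of the other $k$ examples and of the predictions at their inputs. This includes the splitting rule in [4, Sect. 6.2], as well as $Q$-aggregation on a validation set. Rules that afterwards refit on all the data are not included.

Let $X=\{0,1,2,\dots\}$ and $K(x,\tilde x)=\mathbf 1\{x=\tilde x\ne0\}$. Let $\mathcal P$ consist of all distributions with $|y|\le1$ and $\|f_\rho\|_{\mathcal H}\le1$. With the full-sample Tikhonov estimators $f_z^\lambda$ define
$$\operatorname{Reg}(\tilde f)=\sup_{\rho\in\mathcal P}\Big\{\mathbb E\mathcal E(\tilde f)-\inf_{n^{-9/10}\le\lambda\le1}\mathbb E\mathcal E(f_z^\lambda)\Big\}.$$

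**Theorem 5.5.** *For all large $n$, the rule of Corollary 5.2 with $a=9/10$ has $\operatorname{Reg}(\hat f)\le C(\log n)/n$. Every hold-out rule has*
$$\operatorname{Reg}(\tilde f)\ge c\max\{n^{-5/6},\ kn^{-3/2}\}.$$

The proof is in the appendix. Thus no size of the validation set avoids a polynomially larger loss, and an equal split loses at least the order $n^{-1/2}$.

Our results concern the prediction risk. They make no assertion about the error in $\mathcal H$, about spectral cut-off, or about parameters below the range of Assumption 3.3. We do not know whether the factor $L^2$ is needed at the lower end of that range.

## 6. Appendix

*Proof of Lemma 4.1.* Fix $(z,z')$, and let independent fair signs $\epsilon_i$ decide whether $z_i$ and $z_i'$ are exchanged. Then $F,V,U$ become functions on the discrete cube. Until the last step, norms and expectations refer to $\epsilon$. Put $Y=|F-\mathbb E_\epsilon F|$.

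The Poincaré inequality gives $\|Y\|_{L^2}^2\le\mathbb EV/2$. Gross's logarithmic Sobolev inequality [23] states that $\operatorname{Ent}(G^2)\le\frac12\mathbb E\sum_i(G-G^{(i)})^2$, where $G^{(i)}$ is $G$ with the $i$-th sign reversed. We take $G=Y^{t/2}$, $2\le t\le p$, and count each edge of the cube from the endpoint where $F$ is larger. This gives
$$\operatorname{Ent}(Y^t)\le\frac{t^2}4\,\mathbb E\big[(Y+U)^{t-2}V\big].$$
As in Aida and Stroock [24], we differentiate the norm and apply Hölder's inequality:
$$\frac d{dt}\|Y\|_{L^t}^2=\frac2{t^2}\|Y\|_{L^t}^{2-t}\operatorname{Ent}(Y^t)\le\frac12\|V\|_{L^{p/2}}\Big(1+\frac{\|U\|_{L^p}}{\|Y\|_{L^t}}\Big)^{p}.$$
The last factor is at most $e$ once $\|Y\|_{L^t}\ge p\|U\|_{L^p}$. Hence
$$\|Y\|_{L^p}^2\le p^2\|U\|_{L^p}^2+2p\|V\|_{L^{p/2}}.$$
We now integrate over $(z,z')$, whose law is invariant under the exchanges. It remains to note that $\|F-\mathbb EF\|_{L^p}\le\|F(z)-F(z')\|_{L^p}\le2\|Y\|_{L^p}$. □

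*Proof of Proposition 4.3.* Fix $\zeta\in\operatorname{supp}\nu$ and write $h=h^\zeta$. Subtracting the defining equations gives
$$h_z-h^{-i}=\frac{a_i}n(T_x+\zeta)^{-1}K_{x_i},\qquad a_i=y_i-h^{-i}(x_i), \tag{11}$$
and
$$h_z-h_{z^{(i)}}=\frac1n(T_x+\zeta)^{-1}\Big[\big(y_i-h_{z^{(i)}}(x_i)\big)K_{x_i}-\big(y_i'-h_{z^{(i)}}(x_i')\big)K_{x_i'}\Big]. \tag{12}$$
Let $a_i'=y_i'-h^{-i}(x_i')$, which has the same law as $a_i$. Applying (11) to $z^{(i)}$ shows that
$$\sup_x|h_{z^{(i)}}(x)-h^{-i}(x)|\le\frac{6|a_i'|}{n\lambda}\le\frac{|a_i'|}4 .$$
Since $z_i$ is independent of $z^{(i)}$, we get $\|a_i\|_{L^q}\le B+\|a_i'\|_{L^q}/4$. Thus $\|a_i'\|_{L^q}=\|a_i\|_{L^q}\le4B/3$. Integration over $\zeta$ gives the bound for $f^{-i}(x_i')$.

The variable $W=\max_i\max\{|a_i|,|a_i'|\}$ has $\|W\|_{L^q}\le CB$, because $q\ge\log n$. Both (11) and (12) have the form
$$\delta_i=\frac1n(T_x+\zeta)^{-1}(\alpha_iK_{x_i}-\alpha_i'K_{x_i'}),\qquad|\alpha_i|,|\alpha_i'|\le2W .$$
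Let $\mathcal G$ be the event that $\Psi\le1/2$ for both $z$ and $z'$. Since $n\lambda\ge C_0q\log n$, inequality (3) gives $\mathbb P(\mathcal G^c)\le n^{-2q}$.

On $\mathcal G$ we have $\|A(T_x+\zeta)^{-1}A\|\le12$ and $T_x+T_{x'}\le3A^2$. For $v\in\mathcal H$ put $\psi=(T_x+\bar\zeta)^{-1}v$, so that $\|A\psi\|_{\mathcal H}\le12\|A^{-1}v\|_{\mathcal H}$. Then
$$\sum_i|\langle v,\delta_i\rangle_{\mathcal H}|^2\le\frac{8W^2}{n^2}\sum_i\big(|\psi(x_i)|^2+|\psi(x_i')|^2\big)\le\frac{24W^2}n\|A\psi\|_{\mathcal H}^2 .$$
We also use $\|A^{-1}K_x\|_{\mathcal H}\le\lambda^{-1/2}$, and outside $\mathcal G$ we use $\|\delta_i\|_{\mathcal H}\le12n$. With $\Gamma^\zeta=C(W+n^2\mathbf 1_{\mathcal G^c})$ we obtain, for all $v$,
$$\sum_i|\langle v,\delta_i\rangle_{\mathcal H}|^2\le\frac{(\Gamma^\zeta)^2}n\|A^{-1}v\|_{\mathcal H}^2,\qquad\|A\delta_i\|_{\mathcal H}\le\frac{\Gamma^\zeta}{n\sqrt\lambda}, \tag{13}$$
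and $\|\Gamma^\zeta\|_{L^q}\le CB$ with an absolute constant.

The inclusion $I_K:\mathcal H\to L_2(X,\rho_X)$ satisfies $\|I_KA^{-1}\|\le1$. We take $v=I_K^*u$ and $\Gamma=\int\Gamma^\zeta\,|\nu|(d\zeta)$. Minkowski's inequality then proves (5).

For the second item take $v=K_x$ in (13). Lemma 4.1, with exponent $q$, applies to the real and imaginary parts of $h^\zeta(x)$, with $V\le(\Gamma^\zeta)^2/(n\lambda)$ and $U\le\Gamma^\zeta/(n\lambda)$. For large $C_0$ this yields
$$\|h^\zeta(x)-\mathbb Eh^\zeta(x)\|_{L^q}\le CB\sqrt{\frac q{n\lambda}}\le\frac B{20}.$$
By the definition of $B$, there are therefore fixed $\zeta$ and $x$ with $1+|\mathbb Eh^\zeta(x)|\ge0.9B$. For these, $1+|h^\zeta(x)|\ge B/2$ with probability at least $1-e^{-q}$. For Tikhonov regularization $h^\zeta=f$. In general $|\sigma+\zeta|^{-1}\le6\gamma g(\sigma)$, and so $|h^\zeta(x)|\le6\gamma\|f\|_{\mathcal H}$. In both cases $B\le C\widehat B$.

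If $f_\rho\in\mathcal H$, then the mean of $h^\zeta$ given the inputs is $(T_x+\zeta)^{-1}T_xf_\rho$. Hence $0.9B\le1+6\|f_\rho\|_{\mathcal H}$. □

*Proof of Proposition 4.4.* Let $S=\{1,\dots,n\}\setminus\{i\}$ and $R=(T+\zeta)^{-1}(T-T_S)$. Iterating the resolvent identity gives
$$h^{-i}=\sum_{k=0}^{m-1}R^k(T+\zeta)^{-1}b_S+R^mh^{-i}.$$
When $T_S$ and $b_S$ are expanded, each term of the sum involves at most $m$ examples. Let $f^\circ$ be the real part of the integral of this sum against $\nu$.

We have $\|ARA^{-1}\|\le\Xi:=6(\Psi+1/(n\lambda))$, and hence $\|R^mh^{-i}\|_{\mathcal H}\le Cn^{3/2}\Xi^m$. Since $2mp\le42q$, integration of (3) gives
$$\|\Xi\|_{L^{2mp}}\le C\sqrt{\frac q{n\lambda}}\le C\Upsilon^{-1/2}\le\Upsilon^{-1/4}$$
for large $C_0$. Therefore $\|\Xi^m\|_{L^{2p}}\le\Upsilon^{-5L}=n^{-5}$. □

*Proof of Theorem 5.5.* Suppose that a training set contains $m_a$ examples at the point $a\ge1$, with label sum $S_a$. The Tikhonov estimators vanish at $0$ and have the values $S_a/(m_a+\tau)$, where $\tau>0$ is proportional to $\lambda$. They are bounded by one. So the upper bound follows from Corollary 5.2 by taking expectations. For the lower bound we distinguish two cases.

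*Case 1: $k\ge n^{2/3}$.* Let $N=\lceil\sqrt n\rceil$, let $\rho_X$ be uniform on $\{1,\dots,N\}$, and let $y=\pm1$. Draw the values $f_\rho(a)$ independently from the density proportional to $(1-t^2)^{N-1}$ on $[-1,1]$. Its even moments are at most those of a centered Gaussian with variance $1/(2N)$. Hence $\mathbb Ee^{Nf_\rho(a)^2/2}\le\sqrt2$, and the prior probability of $\|f_\rho\|_{\mathcal H}>1$ is at most $(2/e)^{N/2}$.

This is a conjugate beta prior. Given a training set, the values $f_\rho(a)$ are independent, with means $f^*(a)=S_a/(m_a+2N)$ and variances at most $1/(2N)$. The Bayes excess risk for $l$ examples is
$$\beta(l)=\frac{2N}{2N+1}\,\mathbb E\frac1{2N+\xi_l},\qquad\xi_l\sim\operatorname{Bin}(l,1/N).$$
The full-sample estimator with $\lambda=2N/n$ attains $\beta(n)$. For $l<n$, Jensen's inequality gives
$$\beta(l)-\beta(l+1)=\frac2{2N+1}\,\mathbb E\frac1{(2N+\xi_l)(2N+\xi_l+1)}\ge\frac1{24N^3}.$$

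We next bound the gain from choosing the mixture. On each dyadic interval in $[1,2n]$, the Taylor series of $s\mapsto s/(s+\tau)$ about the midpoint converges geometrically with ratio at most $1/3$, uniformly in $\tau$. All these functions, and their mixtures, thus lie within $n^{-2}$ of one space of dimension $O(\log^2n)$. Consequently $\tilde f$ lies within $n^{-2}$ of a space $\mathcal W\subset L_2(X,\rho_X)$ of dimension $O(\log^2n)$ that depends only on the $n-k$ training examples. We may assume $f^*\in\mathcal W$.

Let $\Pi$ be the orthogonal projection onto $\mathcal W$. Then
$$\|\tilde f-f_\rho\|_\rho\ge\|(I-\Pi)(f_\rho-f^*)\|_\rho-n^{-2},\qquad \mathbb E\|\Pi(f_\rho-f^*)\|_\rho^2\le\frac{\dim\mathcal W}{2N^2}.$$
Averaged over the prior, the difference $\mathbb E\mathcal E(\tilde f)-\mathbb E\mathcal E(f_z^{2N/n})$ is therefore at least
$$\beta(n-k)-\beta(n)-C\frac{\log^2n}n\ge\frac k{24N^3}-C\frac{\log^2n}n .$$
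Targets outside the unit ball contribute at most $4(2/e)^{N/2}$. It follows that $\operatorname{Reg}(\tilde f)\ge ckn^{-3/2}$.

*Case 2: $k<n^{2/3}$.* Let $\mu=n^{-5/6}$ and $J=\lfloor n^{1/6}/2\rfloor$. Under $\rho_1$ the point $1$ has mass $\mu$ and label $1$. Under $\rho_2$ each of the points $1,\dots,J$ has mass $\mu$ and fair labels $\pm1$. In both cases the remaining mass is on the example $(0,0)$, and both distributions belong to $\mathcal P$.

Under $\rho_1$ the full-sample estimator with $\lambda=n^{-9/10}$ has expected excess risk $o(\mu)$, because $\lambda/\mu\to0$ and $n\mu\to\infty$. Under $\rho_2$ the estimator with $\lambda=1$ has expected excess risk at most $J\mu^2/n=o(\mu)$.

Under either distribution, all validation examples equal $(0,0)$ with probability at least $1-kJ\mu\ge1/2$. On this event all predictions at the validation inputs vanish. The mixing measure $\theta$ is then independent of the training set, and it has the same law under $\rho_1$ and $\rho_2$. For large $n$, each relevant count $m_a$ lies in $[n\mu/2,2n\mu]$ with probability at least $1/2$. At least one of the following alternatives has probability at least $1/2$ under the law of $\theta$.

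- We have $\theta\{\tau\ge n\mu\}\ge1/2$. Under $\rho_1$, a count in the stated range then gives $1-\tilde f(1)\ge1/6$. The expected excess risk is at least $c\mu$.
- We have $\theta\{\tau<n\mu\}\ge1/2$. Under $\rho_2$, a count in the stated range then gives $|\tilde f(a)|\ge|S_a|/(6n\mu)$. Since $\mathbb E[S_a^2\mid m_a]=m_a$, the expected excess risk is at least $cJ/n\ge c\mu$.

In either case $\operatorname{Reg}(\tilde f)\ge cn^{-5/6}$. □
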